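# Residual Redistribution Among Many Irrelevant Agents: A Critical Exponent in a Solvable Additive Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the parallel algorithm of Zheng, Kulkarni and Poor, a fusion center combines the agents' fits by least squares and returns the residual in proportion to the $p$th power of each weight. This paper determines how many irrelevant agents the algorithm can overcome in a solvable model. The hidden rule has $s\ge2$ additive components of equal variance, the design is a random Latin hypercube, each agent uses a fixed tree with $\ell$ instances per leaf, and step sizes are prescribed. The sample size tends to infinity first. Then $\ell\to\infty$ and $K/\ell\to\infty$, where $K$ is the number of irrelevant agents. Without noise, either the rule is recovered exactly, or the irrelevant agents take over and the test error stays at that of the zero predictor. The boundary is of order $K=\ell^3$ for $p=1$. For $1<p<2$ it is a sharp threshold at an explicit multiple of $\ell^{(4-p)/(2-p)}$. For $p\ge2$, recovery occurs however large $K$ is. We also find the time of recovery near the threshold and, for noise variance proportional to $\ell/K$, a closed form for the final test error.**

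***Index Terms*—Attribute-distributed learning, delayed generalization, implicit regularization, variable projection.**

## I. Introduction

In attribute-distributed regression, each agent sees every instance but only some attributes, and many agents may see nothing related to the outcome. Zheng, Kulkarni and Poor [1] proposed to suppress such agents through the way the residual is shared. An agent with weight $\beta$ is asked to fit the residual multiplied by $\operatorname{sgn}(\beta)|\beta|^p$. In their experiment with 26 irrelevant attributes, $p=3$ and $p=4$ did better than both $p=1$ and $p=7$.

This rule favors agents that already have weight, and these need not be the relevant ones. One irrelevant agent reproduces a small part of the training outcomes, but the sum of many can reproduce nearly all of them. The fusion center may then prefer that sum to the relevant agents. Three questions follow:

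1) How many irrelevant agents can a given exponent overcome?
2) Does some finite exponent overcome arbitrarily many?
3) What is the cost in rounds, and what is the effect of noise?

We answer these questions for an equal-variance additive rule and fixed trees, in the large-sample, large-leaf limit. The main finding is that $p=2$ is critical. The number of irrelevant agents that can be overcome in noise-free data is polynomial in the leaf size when $p<2$, and unbounded when $p\ge2$.

Section II reviews related work, and Section III defines the model. Section IV states the results, Section V discusses them, and Section VI concludes. The proofs are in the appendixes.

## II. Review of Existing Methods

### A. Selection and Implicit Sparsity

Irrelevant attributes can be removed explicitly, by agent selection [2] or by a penalty [3]. We study what redistribution does alone, and do not claim that it outperforms those methods.

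Gradient descent on reparametrized models can also select variables [4], and greater depth enlarges the range of initializations that work [5]. The closest result for groups is due to Li *et al.* [6]. It uses early stopping and initial weights that shrink with the target accuracy and the number of groups. Here the irrelevant agents may initially carry almost the whole fit. We show that they can still be eliminated exactly, and we prove a matching failure result.

### B. Variable Projection

For $p=1$ the algorithm is gradient descent with variable projection [7], also studied as two-timescale training [8], [9]. Boursier and Flammarion [10] prove that this method learns one new feature from a pretrained network. Their analysis uses conservation of feature norms and the loss saved by the new feature, and our proof uses analogues of both. In our setting the competing features can interpolate the data. We know of no earlier analysis of the dynamics under the power rule of [1].

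### C. Delayed Generalization

A late drop in test error after the data have been fitted is called grokking [11]. It has been interpreted as a competition between memorizing and generalizing components [12]. It has been proved under weight decay [13], [14], and it also occurs in models without weight decay [15], [16]. Kur *et al.* [17] prove a zero–one law for interpolators as an explicit norm varies. Our zero–one law concerns the trajectory of an unpenalized nonlinear algorithm, and it comes with the threshold and the delay.

## III. Model and Large-Sample Limit

### A. Model and Problem Definition

There are $D=s+K$ agents, with $s\ge2$, and $N$ instances, where $N$ is a multiple of $\ell\ge2$. Agent $j$ observes $x_{ij}=(\pi_j(i)-\frac12)/N$, where the $\pi_j$ are independent uniform permutations. Such Latin hypercube designs were used to study backfitting in [18]. The outcomes are

$$y_i=\phi(\mathbf x_i)+w_i,\qquad \phi(\mathbf x)=\sum_{j\le s}\phi_j(x_j). \tag{1}$$

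Each $\phi_j$ is continuous on $[0,1]$, with mean zero and variance $1/s$. The $w_i$ are independent $N(0,\sigma^2)$ variables, independent of the design. The last $K$ agents are irrelevant.

Each agent cuts $[0,1]$ into $N/\ell$ equal intervals, its leaves, and fits a constant on each. On the sample, its learner is the orthogonal projection $P_j$ that averages over leaves. We identify a step function with its vector of sample values.

The algorithm starts from $f_j=P_jy$. In round $t=0,1,\dots$ it computes

$$\boldsymbol\beta=\arg\min_{\boldsymbol\beta}\Big\|y-\sum_j\beta_jf_j\Big\|^2,\qquad r=y-\sum_j\beta_jf_j, \tag{2}$$

and then updates all agents by

$$f_j\leftarrow f_j+\delta_t\mathcal W(\beta_j)P_jr,\qquad \mathcal W(\beta)=\operatorname{sgn}(\beta)|\beta|^p,\quad p\ge1. \tag{3}$$

This is Algorithm 3 of [1] with the reweighting (36)–(37) of that paper. In place of its back search, we allow any prescribed steps $\delta_t\in[\delta_{\min},1]$ with $\delta_{\min}>0$. The test error is

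$$\int_{[0,1]^D}\Big(\sum_j\beta_jf_j(x_j)-\phi(\mathbf x)\Big)^2d\mathbf x, \tag{4}$$

so the zero predictor has error $1$.

### B. The Large-Sample Limit

*Theorem 1:* Fix $t$ and all parameters other than $N$. As $N\to\infty$, the weights, the mean square training error and the test error in round $t$ converge in probability to constants. All relevant agents have the same limiting weight $a_t$, and all irrelevant agents have the same limiting weight $b_t$.

The proof is in Appendix A. All later statements concern these limits, and $\mathrm{Err}_t$ denotes the limiting test error.

## IV. Takeover and Recovery

We consider sequences of models with

$$\ell\to\infty,\qquad \kappa:=K/\ell\to\infty,\qquad \sigma^2=\nu/\kappa, \tag{5}$$

where $s$, $p$, $\delta_{\min}$ and $\nu\ge0$ are fixed. The irrelevant agents together have $\kappa$ leaves per instance. Define a clock $\tau_t$ and a load $\Lambda$ by

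$$\tau_t=\kappa^{-p}\sum_{k<t}\delta_k,\qquad \Lambda=C_{p,s}\frac{\kappa^{1-p/2}}{\ell},\qquad C_{p,s}=\frac{2(s-1)}{p+2}\Big(1-\frac1s\Big)^{p/2}. \tag{6}$$

The following informal picture explains $\Lambda$ when $p>1$ and $K\gg\ell^3$. Each irrelevant agent has weight about $1/\kappa$, so together they remove their training error in about $\kappa^p$ rounds. The relevant agents start with weight of order $\ell/\kappa$. They first fit the part of the irrelevant agents' error that lies in their own function spaces, which raises their weight to order $\kappa^{-1/2}$. They then need about $\kappa^{1+p/2}/\ell$ rounds to correct their own error. Up to a constant, $\Lambda$ is the ratio of these two times.

### A. Takeover

*Theorem 2:* Assume (5) and $K/\ell^3\to\infty$, and fix $\xi\in(0,1)$. Then $a_t\to0$ and $\mathrm{Err}_t\to1$, uniformly over the rounds with

$$1-e^{-2\tau_t}\le(1-\xi)\Lambda .$$

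In these rounds the training error is at most $(1+o(1))/\kappa$. If $\liminf\Lambda>1$, the conclusions hold uniformly over all rounds.

### B. Recovery

*Theorem 3:* Assume (5) and $\Lambda\to\lambda\in[0,1)$. If $p=1$, assume also that $\lambda=0$. Put

$$\tau_*=\frac12\log\frac1{1-\lambda},\qquad \theta_*^2=\frac{\nu}{\nu+1-\lambda}. \tag{7}$$

1) There are rounds $t^*$ with $\tau_{t^*}\to\tau_*$ and $\mathrm{Err}_{t^*}\to\theta_*^4$.
2) For all sufficiently late models in the sequence, $\mathrm{Err}_\infty=\lim_t\mathrm{Err}_t$ exists. Moreover, $\mathrm{Err}_\infty\to\theta_*^2$.
3) If $\nu=0$, then for all sufficiently late models, $b_t$ and $\mathrm{Err}_t$ tend to zero geometrically as $t\to\infty$.

Appendix B gives estimates common to both theorems, and Appendixes C and D give their proofs.

### C. The Critical Exponent

Let $\sigma=0$. Say that *recovery* holds if $b_t\to0$ and $\mathrm{Err}_\infty=0$ for all sufficiently late models. Say that *takeover* holds if $\sup_t|\mathrm{Err}_t-1|\to0$.

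*Corollary:* Assume (5) with $\nu=0$.

1) For $p=1$, recovery holds if $K/\ell^3\to0$, and takeover holds if $K/\ell^3\to\infty$.
2) For $1<p<2$, let
$$K^*=C_{p,s}^{-2/(2-p)}\,\ell^{(4-p)/(2-p)}. \tag{8}$$
Recovery holds if $\limsup K/K^*<1$, and takeover holds if $\liminf K/K^*>1$.
3) For $p\ge2$, recovery always holds. In fact, there are $\ell_0$ and $\kappa_0$, depending only on $s,p,\delta_{\min}$, such that $b_t\to0$ and $\mathrm{Err}_\infty=0$ for every $\ell\ge\ell_0$ and every $K\ge\kappa_0\ell$.

*Proof:* For $p<2$ we have $\Lambda=(K/K^*)^{1-p/2}$, with $K^*\asymp\ell^3$ when $p=1$ and $K^*\gg\ell^3$ when $p>1$. For $p\ge2$ we have $\Lambda\le C_{p,s}/\ell\to0$. Apply Theorems 2 and 3, passing to subsequences where needed. If $\ell_0,\kappa_0$ did not exist, some sequence satisfying (5) would contradict Theorem 3. ∎

## V. Discussion

### A. Choice of the Exponent

A large exponent costs communication. Since $1-e^{-2\tau_t}\le2t\kappa^{-p}$, Theorem 2 shows that for $K\gg\ell^3$ the test error remains trivial for at least

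$$(1-o(1))\,C_{p,s}\,\kappa^{1+p/2}/(2\ell)$$

rounds. With a fixed budget of rounds, a small exponent can therefore fail by takeover and a large one by delay. This agrees qualitatively with the interior optimum in Table I of [1], although that experiment lies outside our model.

Noise sets a separate limit. Even for $p\ge2$, the final error tends to $\nu/(\nu+1)$, where $\nu=K\sigma^2/\ell$. Stopping at $t^*$ reduces this error to its square.

### B. Scope

The limit $N\to\infty$ is taken before $t\to\infty$, and we give no finite-sample bounds. The proofs use equal component variances and leaves that do not depend on the outcome. The critical window $\Lambda\to1$ is not treated, and for $p=1$ only the order of the threshold is determined.

## VI. Conclusion

In the model studied here, residual redistribution is a race between relevant agents that learn and irrelevant agents that jointly memorize. For noise-free data, the irrelevant agents win beyond a polynomial threshold when $p<2$. When $p\ge2$, a sufficiently large fixed leaf size lets the relevant agents win against arbitrarily many competitors.

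## Appendix A
## Proof of Theorem 1

We use local weak convergence [19]. Let $\Gamma$ be the free product of cyclic groups $G_1,\dots,G_D$ of order $\ell$. Its elements and the cosets $G_jx$ form a tree under incidence, rooted at the identity.

Let $\mathcal H$ be the sum of $s+1$ copies of $L^2(\Gamma)$, indexed by $0,\dots,s$. Let $P_j$ average over the cosets $G_jx$ in every copy. With $\mathbf 1_k$ the indicator of the identity in copy $k$, put

$$g_k=\sqrt{\ell/s}\,P_k\mathbf 1_k,\qquad g=\sum_{k=1}^sg_k,\qquad w=\sigma\mathbf 1_0,\qquad y=g+w .$$

In the finite model, let $g_k$ be the vector of leaf means of $\phi_k$. By uniform continuity, $\|y-g-w\|_\infty\to0$.

Let $U,U'$ be products of the $P_j$, and let $f,f'\in\{g_1,\dots,g_s,w\}$. We claim that $N^{-1}\langle Uf,U'f'\rangle$ converges in probability to the corresponding inner product in $\mathcal H$.

Each coordinate of $Uf$ is an average over a bounded neighborhood in the instance–leaf incidence graph. Choose two instances independently and expose the permutations entry by entry. With probability tending to one, their neighborhoods are disjoint copies of a ball in the tree. The positions of the leaves in them are asymptotically independent and uniform. Fourth moments are bounded, so Chebyshev's inequality gives convergence to the expectation on the marked tree.

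On that tree, the fields $g_k$ and $w$ are independent and centered, with covariance operators $(\ell/s)P_k$ and $\sigma^2I$. The functional $U\mapsto\langle\mathbf 1_0,U\mathbf 1_0\rangle$ is a trace on the group algebra, so the expectation equals the claimed inner product.

Now run (2)–(3) in $\mathcal H$. Each $f_j$ is finitely supported and constant on $G_j$-cosets. It is nonzero, because $P_jy\ne0$ and each increment is orthogonal to the current $f_j$.

These vectors are linearly independent. In a nontrivial combination, choose a copy and a coset farthest from the root on which the corresponding term is nonzero. At a child of that coset, all other terms vanish, so the combination is nonzero.

The limiting Gram matrix is thus invertible in every round. By induction, each finite-sample $f_j$ is a combination of finitely many vectors $Uy$ with convergent coefficients. Permuting the agents within either class induces a unitary map of $\mathcal H$ that fixes $y$. Hence the limiting weights are equal within each class.

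Finally, the mean of each $f_j$ is a multiple, bounded in probability, of the sample mean of $y$, and so tends to zero. The coordinates in (4) are independent, so (4) converges to

$$\mathrm{Err}=\sum_{j\le s}\|af_j-g_j\|^2+b^2\sum_{j>s}\|f_j\|^2. \tag{9}$$

∎

## Appendix B
## Preliminary Estimates

We work in $\mathcal H$ under (5), and write $\gamma=1/\ell$, $\varepsilon=\kappa^{-1/2}$ and $\mu=\kappa^{-p}$. A superscript $+$ denotes the next round. Positive constants $c,C$ do not depend on $\ell,K,t$. All asymptotic estimates are uniform over the rounds in question.

### A. Coordinates and Initial Values

We split words by their first letter, as in Haagerup's inequality [20]. Let $L_j$ project onto the reduced words that begin with a letter of $G_j$. These projections are mutually orthogonal.

Each $G_j$-coset contains exactly one word that does not so begin. Hence $(I-L_j)P_j(I-L_j)=\gamma(I-L_j)$, and

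$$L_jf=0\ \Longrightarrow\ (P_j-\gamma)f\in\operatorname{ran}L_j,\quad \|(P_j-\gamma)f\|^2=\gamma(1-\gamma)\|f\|^2. \tag{10}$$

Also $\|P_j(I-L_j)\|=\sqrt\gamma$. For $i\ne j$ this gives

$$\|P_iP_j\|\le\|P_i(I-L_i)\|+\|L_iP_j\|\le2\sqrt\gamma .$$

Write $P_j-\gamma=L_j(P_j-\gamma)L_j+X_j+X_j^*$, with $X_j=L_jP_j(I-L_j)$. The $X_j$ have orthogonal ranges, so $\|\sum_{j>s}(P_j-\gamma)\|\le1+2\sqrt\kappa$.

Put $A=\sum_{j\le s}P_j$ and $B=\kappa^{-1}\sum_{j>s}P_j$. The summation map from $\bigoplus_{j\le s}\operatorname{ran}P_j$ to $\mathcal H$ has Gram operator $I+O(\sqrt\gamma)$. Its range $V$ is therefore closed. With $Q$ the projection onto $V$,

$$\|A-Q\|=O(\sqrt\gamma),\qquad \|B-I\|=O(\varepsilon). \tag{11}$$

On $V$ define $\langle f,f'\rangle_*=\langle f,A^{-1}f'\rangle$. Then $\|\sum_{j\le s}f_j\|_*^2=\sum_{j\le s}\|f_j\|^2$ whenever $f_j\in\operatorname{ran}P_j$.

Let $u=\sum_{j\le s}f_j$, $v=\kappa^{-1}\sum_{j>s}f_j$ and $\theta=\kappa b$. The residual $r=y-au-\theta v$ is orthogonal to $u$ and $v$, and

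$$u^+=u+\alpha Ar,\quad v^+=v+\alpha'Br,\qquad \alpha=\delta\mathcal W(a),\quad\alpha'=\delta\mu\mathcal W(\theta). \tag{12}$$

The irrelevant fits have the form $P_j\psi$ with a common $\psi$, so (9) becomes

$$\mathrm{Err}=\|w-r-\theta v\|_*^2+\theta^2\langle v,B^{-1}v\rangle/\kappa . \tag{13}$$

In particular, $\mathrm{Err}=\theta^2+o(1)$ when $\theta$ is bounded and $r$ and $v-y$ are $o(1)$.

Rescaling $y$ does not change the weights. We rescale by $1+o(1)$ so that $\bar y=Qy$ is a unit vector, and write

$$\begin{aligned}y&=\bar y+\varepsilon n,& u&=c_u\bar y+\varepsilon d,\\ v&=c_v\bar y+\varepsilon(q+\omega),& r&=\varepsilon^2\rho\,\bar y-\varepsilon h+\varepsilon(n-\theta\omega).\end{aligned} \tag{14}$$

Here $d,q\in V$ are orthogonal to $\bar y$, the vectors $n,\omega$ lie in $V^\perp$, and $h=ad+\theta q$. Put $R=\|d\|$ and $H=\kappa\|r\|^2$. The initial values satisfy $c_u,c_v\to1$ and

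$$\begin{gathered}R_0^2\sim(s-1)\gamma\kappa,\qquad \|q_0\|^2\sim s\gamma,\qquad\langle q_0,d_0\rangle=0,\\ \omega_0=n+z_0,\qquad\|n\|^2\to\nu,\qquad\|z_0\|\to1,\qquad\langle z_0,n\rangle=0 .\end{gathered} \tag{15}$$

To verify this, apply (10) to the $g_k$. It gives $Ag=(1+(s-1)\gamma)g+d'$, with $d'\perp g$ and $\|d'\|^2\sim(s-1)\gamma$. Both $Aw$ and $Qw$ are $O(\sigma\sqrt\gamma)$. This yields $R_0$ and $\|n\|$.

Next, let $z=(v_0-y)/\varepsilon=\varepsilon\sum_{j>s}(P_j-\gamma)y$. By (10), $\|z\|\to1$ and $L_jz=0$ for $j\le s$. Thus $\langle z,Az\rangle=s\gamma\|z\|^2$. Moreover, $z$ is orthogonal to all vectors supported on $G_1*\dots*G_s$, and these include $\bar y$, $n$ and $d_0$. Hence $q_0=Qz$ and $z_0=z-q_0$, which proves (15).

### B. One Round

Call a round *stable* if $|a|^{p+1}\le5/4$ and $|\theta|\le2$. Stability will be verified inductively.

In a stable round, $a\alpha A+\theta\alpha'B$ is positive semidefinite with norm at most $3/2$. Keeping the old weights after the update leaves the residual $(I-a\alpha A-\theta\alpha'B)r$. Therefore

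$$H^+\le H-c\big(a\alpha\,\kappa\|Qr\|^2+\mu|\theta|^{p+1}H\big),\qquad H_0\le\|z\|^2=1+o(1). \tag{16}$$

Suppose all rounds so far are stable. Since $\alpha^2\le Ca\alpha$, we have $\sum\alpha^2\kappa\|Qr\|^2=O(1)$. Since $\langle u,Ar\rangle_*=0$, it follows that $\|u\|=1+o(1)$.

The remaining estimates assume also that $\varepsilon R=o(1)$ so far. Then $c_u=1+o(1)$, because $u$ moves by $O(\varepsilon)$ per round and $c_u$ cannot change sign. The definition of $r$ and its orthogonality to $u$ and $v$ give

$$ac_u+\theta c_v=1-\varepsilon^2\rho, \tag{17}$$

$$c_u\rho=\langle h,d\rangle=aR^2+\theta\langle q,d\rangle, \tag{18}$$

$$c_v\rho=\langle h,q\rangle+\theta\|\omega\|^2-\langle n,\omega\rangle . \tag{19}$$

From $\langle r,y\rangle=\|r\|^2$ we get $\rho=H-\langle n-\theta\omega,n\rangle=O(\sqrt H)$. By (18), $\varepsilon\rho=o(\|h\|)$, so $\kappa\langle r,Ar\rangle=(1+o(1))\|h\|^2$.

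In a stable round, (11) and (12) give $v^+-v=O(\mu\varepsilon\sqrt H)$ and

$$\begin{aligned}d^+&=d-\alpha h+o(|\alpha|\|h\|),\\ q^+&=q-\alpha'h+O(\mu\varepsilon\sqrt H),\\ \omega^+&=\omega+\alpha'(n-\theta\omega)+O(\mu\varepsilon\sqrt H).\end{aligned} \tag{20}$$

Let $E=\kappa\min_\beta\|u-\beta\bar y\|_*^2=(1+o(1))R^2$. The minimizing $\beta$ is $1+o(1)$, and $\langle u-\beta\bar y,Ar\rangle_*=-\beta\varepsilon^2\rho$. Expanding the square gives

$$E^+-E=-(2+o(1))\alpha\rho+O(\alpha^2\|h\|^2). \tag{21}$$

*Lemma 1:* Suppose that $c_u,c_v=1+o(1)$, $q=o(1)$, $\omega=O(1)$, $H=O(1)$ and $R^2+\|\omega\|^2\ge c$. Then

$$\theta=\frac{R^2+\langle n,\omega\rangle}{R^2+\|\omega\|^2}+o(1),\quad a=1-\theta+o(1),\quad \rho=\theta\|\omega\|^2-\langle n,\omega\rangle+o(1).$$

*Proof:* We have $|\theta|\|\omega\|\le\|n\|+\sqrt H$ and $|a|R\le\sqrt H+|\theta|\|q\|$. Together with (17), these bound $a$ and $\theta$. Equations (17) and (19) now give the last two formulas. Substituting them into $aR^2=c_u\rho+o(R)$, which follows from (18), gives the first. ∎

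### C. The Slow Stage

*Lemma 2:* Suppose $R_0\to\infty$, and let $t_1\le\infty$ be the first round with $E\notin[R_0,2R_0^2]$. Uniformly over rounds $t\le t_1$,

$$\begin{gathered}a=o(1),\qquad\theta=1+o(1),\qquad v-y=O(\varepsilon),\\ \|q_t\|\le\|q_0\|+C/\min_{k\le t}R_k,\qquad \omega=n+e^{-\tau}z_0+o(1),\\ \rho=e^{-2\tau}+o(1),\qquad|\rho|\le Ce^{-c\tau}.\end{gathered} \tag{22}$$

*Proof:* Assume inductively that $|a|\le1$ and $\theta\in[\frac12,2]$ in all rounds before $t$. Since $R$ changes by $O(1)$ per round, $\frac12\sqrt{R_0}\le R\le2R_0$ through round $t$. In particular, $\varepsilon R=o(1)$.

By (16), $H\le2e^{-c\tau}$. Hence $\mu\sum\sqrt H=O(1)$, $v-y=O(\varepsilon)$ and $|\rho|\le Ce^{-c\tau}$.

Let $q_\perp$ be the part of $q$ orthogonal to $d$. By (18), $h=\theta q_\perp+c_u\rho\,d/R^2$. Since $0\le\alpha'\theta\le1$ and $\varepsilon\le1/R$, (20) gives

$$\|q^+\|\le\|q\|+C\mu\sqrt H/R .$$

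Summing proves the bound on $q_t$, so $q_t=o(1)$. Lemma 1 now gives $a_t=o(1)$ and $\theta_t=1+o(1)$, which closes the induction.

By (20), $\omega^+-n=(1-\delta\mu)(\omega-n)+o(\mu)$. This contracting recursion gives the formula for $\omega$ uniformly in $t$. The formula for $\rho$ follows from Lemma 1 and (15). ∎

## Appendix C
## Proof of Theorem 2

Put $\Phi=E^{1+p/2}$. By (6) and (15),

$$\Lambda\sim\frac{2\mu\Phi_0}{(p+2)\|q_0\|^p}. \tag{23}$$

The hypothesis $K/\ell^3\to\infty$ says that $R_0\|q_0\|\asymp\gamma\sqrt\kappa\to\infty$. Consider the rounds before $\Phi/\Phi_0$ first leaves $[\xi/2,2]$. Lemma 2 applies and gives $\|q\|\le(1+o(1))\|q_0\|$. By (18), $|a|R\le(1+o(1))\|q_0\|$. Hence (21) yields

$$|\Phi^+-\Phi|\le(p+2+o(1))\,\delta\|q_0\|^p|\rho|+CR_0^p\alpha^2\|h\|^2 .$$

The two estimates on $\rho$ in (22) imply, uniformly in $t$, that

$$\mu\sum_{k<t}\delta_k|\rho_k|=\big(\tfrac12+o(1)\big)(1-e^{-2\tau_t}).$$

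Also $\sum\alpha^2\|h\|^2=O(1)$. Therefore, up to and including the first exit,

$$\Big|\frac{\Phi_t}{\Phi_0}-1\Big|\le(1+o(1))\frac{1-e^{-2\tau_t}}{\Lambda}+O(R_0^{-2}). \tag{24}$$

In the rounds named in the theorem, the right side is at most $1-\xi+o(1)$, so no exit occurs. The conclusions follow from (22), (13) and (16). If $\liminf\Lambda>1$, a small enough $\xi$ makes every round eligible. ∎

## Appendix D
## Proof of Theorem 3

It suffices to prove the theorem along a further subsequence of any subsequence. We may therefore assume that each of $R_0$ and $\kappa\gamma^2$ is either bounded or tends to infinity.

### A. The Error Saved by the Relevant Agents

Let $\Pi$ project onto $v^\perp$, and define

$$\tilde u=\Pi u/\varepsilon,\qquad\tilde y=\Pi y/\varepsilon,\qquad S=\|\tilde u\|,\qquad\chi=\langle\tilde y,\tilde u\rangle/S .$$

Then $r/\varepsilon=\tilde y-a\tilde u$ and $\chi=aS$. Thus $\chi^2/\kappa$ is the training error saved by adding $u$ to $v$.

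Under the hypotheses of Lemma 1, $\tilde y=O(1)$. Also $\tilde u=\Pi\big(d-(c_u/c_v)(q+\omega)\big)$ and $v=\bar y+o(1)$, so $S=(1+o(1))R+O(1)$.

*Lemma 3:* Assume the hypotheses of Lemma 1 and $\varepsilon R=o(1)$. In a stable round with $a\ge0$ and $R$ above a sufficiently large constant,

$$\chi^+-\chi\ge\frac{\frac12\alpha\|h\|^2-C\mu}{S}. \tag{25}$$

*Proof:* The projection $\Pi$ changes by $O(\mu\varepsilon)$ in norm. Hence $\tilde y^+-\tilde y=O(\mu)$, and

$$\Delta:=\tilde u^+-\tilde u=\alpha\Pi Ar/\varepsilon+O(\mu).$$

We have $\tilde y^+=(y-\beta v^+)/\varepsilon$ for some bounded $\beta$. Since $\tilde u$ is orthogonal to both $v$ and $r$,

$$\langle\tilde y^+-\tilde y,\tilde u\rangle=-\beta\alpha'\langle(B-I)r,\tilde u\rangle/\varepsilon=O(\mu\varepsilon S)=O(\mu).$$

Let $\Delta_\perp$ be the part of $\Delta$ orthogonal to $\tilde u$. Then

$$\tilde u^+/S^+=\tilde u/S+\Delta_\perp/S+O(\|\Delta\|^2/S^2),$$

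and $\langle\tilde y,\Delta_\perp\rangle=\langle r,\Delta\rangle/\varepsilon=\alpha\kappa\langle r,Ar\rangle+O(\mu)$. Combining these estimates gives

$$S(\chi^+-\chi)=\big(1+o(1)+O(1/S)\big)\alpha\|h\|^2+O(\mu).$$

This proves (25). ∎

### B. End of the Slow Stage

Suppose $R_0\to\infty$. We argue inductively over the rounds $t\le t_1$ with $\tau_t\le\tau_*+1$. In these rounds $\rho\ge c$ and $\chi=(1+o(1))aR$. By (18), $\|h\|\ge c/R$. By (15) and (18), $\chi_0\sim1/R_0$.

As long as $\chi>0$, (21) and (25) give

$$\Phi^+-\Phi=-(p+2+o(1))\,\delta\chi^p\rho,\qquad \chi^+-\chi\ge\frac{c\chi^pR^{-p-2}-C\mu}{S}. \tag{26}$$

In particular, $E$ decreases.

*Case 1: $\kappa\gamma^2$ is bounded.* Then $\lambda=0$ and $\mu R_0^{2p+2}\asymp\kappa\gamma^{p+1}\to0$. For $p=1$ this uses the assumption $\lambda=0$. By (26), $\chi$ increases, and $t_1\le CR_0^{2p+2}=o(1/\mu)$. Also $\chi^p\ge\chi_0^p\ge\mu R_0^{p+2}$.

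*Case 2: $\kappa\gamma^2\to\infty$.* Then $p>1$ and $R_0\|q_0\|\to\infty$. Fix a small $\xi>0$. We first show that $\chi$ reaches $(1-\xi)\|q_0\|$ at clock time $o(1)$.

Consider the initial rounds in which

$$\chi<(1-\xi)\|q_0\|,\qquad R\ge R_0/2,\qquad\tau\le\gamma^{(p-1)/2}.$$

In these rounds $\|h\|\le aR+\theta\|q\|=O(\|q_0\|)$. Since $\varepsilon=o(\|q_0\|)$, (20) gives $q=q_0+o(\|q_0\|)$. Hence

$$\|h\|\ge\theta\|q\|-aR\ge\xi\|q_0\|/2 .$$

While $\chi\ge\chi_0$, it follows that $\alpha\|h\|^2\ge c\gamma R_0^{-2p}\asymp\mu\gamma^{1-p}\gg\mu$. So (25) gives

$$\chi^+-\chi\ge c\alpha\gamma/R_0\ge c\gamma\chi^p/R_0^{p+1}.$$

Doubling $\chi$ from a level $X\le1$ therefore takes $O(X^{1-p}R_0^{p+1}/\gamma)$ rounds. Summing over dyadic levels above $\chi_0$ gives $O(R_0^{2p}/\gamma)$ rounds, which is clock time $O(\gamma^{p-1})$.

Meanwhile, $\sqrt E$ falls by $O(\alpha/R_0)$ per round. Comparing this with the increments of $\chi$, its total fall is $O(\|q_0\|/\gamma)=o(R_0)$. Thus the restriction on $\chi$ is the first of the three to fail, as claimed.

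We next show that $\chi\ge(1-2\xi)\|q_0\|$ from then on. By (23) and $\lambda<1$, we have $\|q_0\|^p\ge c\mu R_0^{p+2}$. While $\chi\ge\|q_0\|/2$, (26) therefore shows that $\chi$ increases whenever $R\le c_1R_0$, for a small constant $c_1$. The other rounds lower $\chi$ by a total of $O(1/R_0)=o(\|q_0\|)$. This proves the bound.

Now sum the first relation in (26), using (22), (23) and $\Phi_t>0$. We obtain

$$1-e^{-2\tau_t}\le(1-2\xi)^{-p}\lambda+o(1).$$

For small $\xi$, the slow stage must therefore end before clock time $\tau_*+1$. Letting $\xi\downarrow0$ gives $\limsup\tau_{t_1}\le\tau_*$. Inequality (24) gives $\liminf\tau_{t_1}\ge\tau_*$.

In both cases, at round $t_1$,

$$\begin{gathered}\tau\to\tau_*,\qquad E<R_0,\qquad\chi^p\ge c\mu R_0^{p+2},\\ q=o(1),\qquad\omega=n+\sqrt{1-\lambda}\,z_0+o(1).\end{gathered}$$

### C. The Drop in Test Error

Put $\Omega=\nu+1-\lambda$. During any further $o(1/\mu)$ stable rounds, $q$ and $\omega$ change by $o(1)$. Lemma 1 then gives

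$$a=\frac{1-\lambda}{R^2+\Omega}+o(1),\quad\theta=1-a+o(1),\quad\rho=\frac{(1-\lambda)R^2}{R^2+\Omega}+o(1),$$

so stability persists.

Let $M$ be a large constant. While $E\ge M^2$, we have $\rho\ge c$ and $S\asymp R$, and $\alpha$ is small. The second relation in (26) thus still holds. Since $R\le2\sqrt{R_0}$, it shows that $\chi$ does not decrease. By (21),

$$\Phi^+-\Phi\le-c\chi^p\le-c\mu R_0^{p+2}.$$

Since $\Phi_{t_1}\le R_0^{1+p/2}$, we reach $E<M^2$ within $o(1/\mu)$ rounds.

We now have $R=O(1)$, with $q$ and $\omega$ as at the end of Part B. If $R_0$ is bounded, then $\lambda=0$ and this state already holds at $t=0$.

While $R$ is bounded, $c\le a\le1+o(1)$. Hence $c\le\alpha a\le5/4$, and (20) gives

$$R^+\le(1-c)R+C|\theta|\|q\|. \tag{27}$$

Thus $R$ stays bounded, and $R=o(1)$ after $\lceil\log\kappa\rceil=o(1/\mu)$ more rounds. Call this round $t^*$. Then $\tau_{t^*}\to\tau_*$ and $\theta\to\nu/\Omega=\theta_*^2$. Statement 1 follows from (13).

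### D. The Limit Without Noise

If $\nu=0$, then $n=0$, and

$$|\theta|\|\omega\|\le\sqrt H\le\|y-u/c_u\|/\varepsilon=O(R).$$

Consider the rounds after $t^*$. As long as $q=o(1)$ and $\|\omega\|\ge c$, we have $\theta=O(R)$, and (27) contracts $R$ by a fixed factor. The total subsequent movement of $v$ is then $O(\mu\varepsilon)$, so these two conditions persist.

Hence $R$, $H$ and $\theta$ tend to zero geometrically in $t$. Since $w=0$, (13) proves statement 3, and statement 2 for $\nu=0$.

### E. The Limit With Noise

Let $\nu>0$, and take $\theta_*\in(0,1)$ as in (7). Put

$$\eta=R_{t^*}+\|q_{t^*}\|+\varepsilon\to0,\qquad\vartheta=\langle n,\omega\rangle/\Omega .$$

Fix $T$, and consider the rounds within clock time $T$ after $t^*$. Assume inductively that $R$, $\|q\|$ and the change in $\|\omega\|^2$ are at most $\sqrt\eta$, and that $\vartheta\in[\theta_*^2/2,(1+\theta_*)/2]$.

Lemma 1 gives $\theta=\vartheta+o(1)$ and $c\le a\le1$. The rounds are therefore stable, and (27) gives $R\le\eta+C\max\|q\|$, where the maximum is over the rounds since $t^*$. By (20),

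$$\|q^+\|\le\|q\|+C\mu(R+\|q\|+\varepsilon).$$

Gronwall's inequality yields $R,\|q\|=O(\eta)$. By (18) and (19), $\langle n-\theta\omega,\omega\rangle=O(\eta)$. So $\|\omega\|^2$ changes by $O(\eta)$ in total. Finally, (20) gives

$$\vartheta^+=\vartheta+\delta\mu\,\vartheta^p(\theta_*^2-\vartheta^2)+o(\mu).$$

This is an Euler scheme for $\vartheta'=\vartheta^p(\theta_*^2-\vartheta^2)$, started at $\theta_*^2+o(1)$. The solution started at $\theta_*^2$ increases to $\theta_*$. This closes the induction. Moreover,

$$H=\|n-\theta\omega\|^2+o(1)=\Omega(\theta_*^2-\vartheta^2)+o(1).$$

Given a small $\xi>0$, choose $T$ so that $H\le\xi^2$ and $|\vartheta-\theta_*|\le\xi$ at the end of this interval. Afterwards, assume inductively that the rounds are stable and that $\theta\ge\theta_*/2$. By (16), $H^+\le(1-c\mu)H$. Hence $v/\varepsilon$, and with it $\omega$, moves by a total of $O(\xi)$, with a constant independent of $T$.

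The bound $\|n-\theta\omega\|\le\xi$ then gives $\theta=\theta_*+O(\xi)$. From $au=y-r-\theta v$ and $\|u\|=1+o(1)$, we get $|a|=1-\theta+o(1)$. So the induction continues through all later rounds.

Thus $r\to0$ geometrically, and $v$ and $\omega$ converge as $t\to\infty$. Since $n-\theta\omega\to0$ and $\|\omega\|\ge c$, $\theta$ also converges. By (13), $\mathrm{Err}_\infty$ exists and equals $\theta_*^2+O(\xi)+o(1)$. As $\xi$ is arbitrary, statement 2 follows. ∎
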